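\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{{\lvert {#1}\rvert}}
\newcommand{\norm}[1]{{\lVert {#1}\rVert}}
\newcommand{\pair}[2]{{\langle{#1},{#2}\rangle}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
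\newcommand{\XC}{\mathcal{X}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\begin{document}

\title{\bf Sparse regression with kernels of fixed order:
lower bounds and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salzo and Suykens showed that $\ell^{m/(m-1)}$ regularization, a proxy for the
lasso, can be carried out with a tensor kernel of even order $m$. We determine
how well any method of that order can exploit sparsity. Consider fixed design
regression with $n$ observations, Gaussian noise of variance $\sigma^2$, and a
target that uses $s$ out of $d$ features. Suppose that the estimator sees the
features only through kernels of at most $m+1$ points, which are arbitrary
except that they ignore the numbering of the features. We prove that its risk
on the worst design is at least a constant times
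$\sigma^2\min\{1,s(d/s)^{2/m}/n\}$. We also prove that the tensor kernel of
order $m$ alone attains this bound, up to a factor $O(m)$, on every design.
The estimator that does so is not claimed to be efficiently computable. Its
analysis rests on a bound for the Hilbert function of sums of a cone. As a
consequence, when $n$ is large enough, the usual rate $\sigma^2s\log(ed/s)/n$
is attainable if and only if the order is at least proportional to
$\log(d/s)$. We also treat $\ell^1$-balls and noiseless prediction at new
points.
\end{abstract}

\section{Introduction}

A kernel method works with a large dictionary of features while handling only
the values of a kernel at the data points. A sparse method uses the fact that
few features are relevant, so that the size of the dictionary has little effect
on the error. With $n$ observations, Gaussian noise of variance $\sigma^2$, and
$s$ relevant features out of $d$, the minimax prediction risk on the worst
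design is of order $\sigma^2\min\{1,s\log(ed/s)/n\}$ \cite{RWY11,RT11}. It is
natural to want both advantages at once.

With inner product kernels this is impossible. Methods based on them are
rotation invariant, and rotation invariant methods may need a number of examples
proportional to $d$ to learn a single feature \cite{Ng04,WKA20,WV05}; the noisy
case is treated in \cite{WKJA24}. Salzo and Suykens \cite{SS16} found a way
around this obstacle. For an even integer $m$, regression with an $\ell^r$
penalty, $r=m/(m-1)$, can be expressed entirely through a \emph{tensor kernel},
which is a function of $m$ points. The penalty approaches that of the lasso as
$m$ grows, and penalties close to $\ell^1$ are known to exploit sparsity
\cite{Kol09}. Algorithms were developed in \cite{HPSP20,SSR17}. On the
statistical side, minimum $\ell^r$-norm interpolation on (sub-)Gaussian designs
is analyzed in \cite{DRSY22,KB26}. For a $1$-sparse target its bias becomes
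small when $n$ exceeds roughly $d^{2/m}$. These results concern one estimator.
They do not say whether another algorithm, or another kernel of $m$ points,
could do as well as a method that sees the features.

In this paper we answer that question in the minimax sense, for finite
dictionaries. We allow every kernel that is invariant under renumbering of the
features, and every way of processing its values. The quantity that replaces
$s\log(ed/s)$ turns out to be $s(d/s)^{2/m}$. First, we construct dictionaries
that no kernel of order $m+1$ can distinguish, and whose $s$-sparse functions
together realize all sign patterns on about $s(d/s)^{2/m}$ points. This gives
the lower bound. The construction extends the Hadamard matrices with flipped
rows of \cite{WKA20} by means of BCH codes.

Second, we show that the tensor kernel of \cite{SS16} attains the lower bound,
up to a factor $O(m)$, with no assumption of boundedness, incoherence, or
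conditioning on the design. This is the harder half, because the tensor kernel
need not determine the dictionary. It only determines an algebraic cone that
contains the features. We prove that the sums of $s$ elements of this cone have
a small Hilbert function, and we deduce that least squares over these sums has
the optimal rate for each fixed $m$. Thus, as far as this rate is concerned,
nothing is gained by changing the kernel or by passing to the next odd order.
The estimator of \cite{SS16}, with the square loss, can be improved. On
normalized designs and for fixed $m$ it needs the optimal number of observations
to estimate a weak sparse signal to constant relative accuracy, but on strong
signals it can lose a factor of order $d^{1-2/m}$. Our upper bounds concern the
information carried by the kernel, and we make no claim about computational
efficiency.

Section~\ref{sec:basic} fixes the notation and collects known tools.
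Section~\ref{sec:model} describes the model and states the main theorem, whose
two halves are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.
Section~\ref{sec:cons} deals with growing orders, $\ell^1$-balls, prediction at
new points, and the $\ell^r$ estimator. Section~\ref{sec:con} concludes.

\section{Basic definitions and facts}
\label{sec:basic}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_r$ for the
$\ell^r$ norm, and $\N=\{0,1,\dots\}$. A vector is \emph{$s$-sparse} if it has
at most $s$ nonzero entries. A matrix with $n$ rows is \emph{normalized} if its
columns have norm at most $\sqrt n$. The symbol $\xi$ always denotes a standard
Gaussian vector in $\R^n$.

Let $S_j$ be the space of homogeneous polynomials of degree $j$ on $\R^n$, and
let $V\subset\R^n$ be nonempty. We denote by $h_V(j)$ the dimension of the space
of restrictions to $V$ of the elements of $S_j$, and by $H_V(j)$ the
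corresponding dimension for all polynomials of degree at most $j$. These are the
\emph{Hilbert functions} of $V$. They increase with $V$, they do not change when
$V$ is replaced by its closure, and
\begin{equation}
\label{eq:hspan}
h_V(j)=\dim\spn\{v^{\otimes j}\mid v\in V\}\leq H_V(j).
\end{equation}
We call $V$ a \emph{cone} if $aV\subset V$ for every $a\in\R$. In that case
$V_s$ denotes the closure of $\{v_1+\dots+v_s\mid v_1,\dots,v_s\in V\}$. It is a
cone, and $V_s-V_s\subset V_{2s}$.

For an even integer $m\geq2$ and an integer $p\geq1$, let $\nu(m,p)$ be the
largest size of a subset of $\FF_2^p$ in which any $m+1$ or fewer distinct
vectors are linearly independent. We set $\nu(m,0)=1$.

The next four facts are known. Short proofs are given in the appendix, so that
the constants can be checked.

\begin{fact}[BCH and Gilbert--Varshamov bounds \cite{ABI86,MS77}]
\label{f:codes}
For every $p\in\N$, $\nu(m,p)\geq\frac12\,2^{2p/m}$. If $m\leq p$, then also
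$\nu(m,p)\geq(m/e)\,2^{p/m}$.
\end{fact}

\begin{fact}[Flanders \cite{Fla62}]
\label{f:flanders}
Let $\mathcal A$ be a vector space of linear maps between two finite dimensional
real spaces, and let $A_0$ have maximal rank in $\mathcal A$. Then
$A(\ker A_0)\subset\ran A_0$ for every $A\in\mathcal A$.
\end{fact}

\begin{fact}[a Gaussian form of the argument of Barvinok \cite{Bar02}]
\label{f:width}
Let $F\subset\R^n$ be a cone and set
$Z_F=\sup\{\pair{f}{\xi}\mid f\in F,\ \norm{f}\leq1\}$. Then, for every integer
$T\geq1$, $\EE Z_F^2\leq 2T\,H_F(T)^{1/T}$.
\end{fact}

\begin{fact}[Maurey \cite{Pis81}]
\label{f:maurey}
Let $\XX\in\R^{n\times d}$ be normalized, $w\in\R^d$, and $s\geq1$ an integer.
There is an $s$-sparse $w'$ such that
$\norm{\XX(w-w')}^2\leq n\norm{w}_1^2/s$.
\end{fact}

\section{Sparse regression through kernels}
\label{sec:model}

Let $\phi_1,\dots,\phi_d$ be real functions on an input space $\XC$, let
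$\Phi=(\phi_1,\dots,\phi_d)$ be the feature map, and let $x_1,\dots,x_n\in\XC$.
The \emph{design} is the matrix $\XX=(\phi_k(x_i))\in\R^{n\times d}$. Its rows
are the vectors $\Phi(x_i)$, and we denote its columns by $\bphi_k$. We work
under the following assumptions.
\begin{description}
\item[A1] $n,d,s$ are positive integers with $s\leq d$, $m=2q\geq2$ is an even
integer, and $r=m/(m-1)$.
\item[A2] The design is deterministic and the observations are
$y=\XX w+\sigma\xi$, where $w\in\R^d$ and $\sigma>0$.
\end{description}
Both are in force from now on, except that {\bf A2} is not used in
Section~\ref{sub:new}. We set
\begin{equation*}
\Lambda=s\,(d/s)^{2/m}.
\end{equation*}
An \emph{estimator} is a map $(\XX,y)\mapsto\hat f(\XX,y)\in\R^n$ that is Borel
in $y$. It may depend on the parameters $n,d,s,m,\sigma$. Its \emph{risk} is
\begin{equation*}
R(\hat f;\XX,w)=\frac1n\,\EE\norm{\hat f(\XX,y)-\XX w}^2 .
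\end{equation*}

The tensor kernel of \cite{SS16} and its \emph{Gram tensor} are
\begin{equation}
\label{eq:K}
K(x_1',\dots,x_m')=\sum_{k=1}^d\phi_k(x_1')\cdots\phi_k(x_m'),
\qquad
\KK=\big(K(x_{i_1},\dots,x_{i_m})\big)=\sum_{k=1}^d\bphi_k^{\otimes m}.
\end{equation}
A \emph{tensor-kernel estimator} is one that depends on $\XX$ only through
$\KK$. The basic example is $\hat f=\XX\hat w$, where $\hat w$ solves
\begin{equation}
\label{eq:svr}
\min_{w'\in\R^d}\ \frac{\gamma}{n}\norm{y-\XX w'}^2+\varphi(\norm{w'}_r),
\end{equation}
$\gamma>0$, and $\varphi\colon\R\to\R_+$ is convex and even, with $0$ as its
only minimizer \cite[Section~4]{SS16}.

For the lower bounds we admit a much larger class. A \emph{kernel of order $l$}
is a map $\kappa$ from $(\R^d)^l$ to an arbitrary set, whose value does not
change when the same permutation is applied to the coordinates of all its
arguments. An estimator \emph{has order $l$} if it depends on $\XX$ only through
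the array
\begin{equation}
\label{eq:array}
\big(\kappa(\Phi(x_{i_1}),\dots,\Phi(x_{i_l}))\big)_{1\leq i_1,\dots,i_l\leq n}
\end{equation}
for some kernel $\kappa$ of order $l$. Since the values of $\kappa$ are
unrestricted, any family of kernels of orders at most $l$ counts as one kernel
of order $l$. Some invariance has to be required, for otherwise the identity map
would be a kernel of order one and would disclose the design.

\begin{example}
\label{ex:kernels}\
\begin{enumerate}[$(i)$]
\item Every function $\sum_k g(\phi_k(x_1'),\dots,\phi_k(x_l'))$, with
$g\colon\R^l\to\R$ arbitrary, is given by a kernel of order $l$. In particular,
tensor-kernel estimators have order $m$.
\item The semi-inner-product kernel of \cite{ZXZ09}, for an $\ell^a$ feature
space with $1<a<+\infty$, has order $2$.
\item Let $\XC\subset\R^d$ and $\Phi(x)=x$, so that the targets are linear
functions. The two special families of power series tensor kernels in
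\cite[Section~5]{SS16} are $\psi(\sum_k x'_{1,k}\cdots x'_{m,k})$ and
$\prod_k\psi(x'_{1,k}\cdots x'_{m,k})$. They include the polynomial,
exponential, Szeg\"o, and Bergman tensor kernels, and all have order $m$.
\end{enumerate}
\end{example}

The following is our main result. Part \ref{main:i} follows from
Theorem~\ref{thm:lower} and part \ref{main:ii} from Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:main}
Under {\bf A1} and {\bf A2} the following hold.
\begin{enumerate}[$(i)$]
\item\label{main:i} For every estimator $\hat f$ of order $m+1$ there are a
normalized design $\XX$ and an $s$-sparse $w$ such that
\begin{equation*}
R(\hat f;\XX,w)\geq\frac{\sigma^2}{16}\min\Big\{1,\frac{\Lambda}{n}\Big\}.
\end{equation*}
\item\label{main:ii} There is a tensor-kernel estimator $\hat f_s$ such that,
for every $\XX\in\R^{n\times d}$ and every $s$-sparse $w$,
\begin{equation*}
R(\hat f_s;\XX,w)\leq4\sigma^2\min\Big\{1,\frac{43\,m\Lambda}{n}\Big\}.
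\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item For $m=2$ we have $\Lambda=d$. So, in the worst case, sparsity does not
improve the rate for any kernel of two or three points, Hilbertian or not. For
kernels of four or five points, $d$ is replaced by $\sqrt{sd}$.
\item The estimator $\hat f=y$ has risk $\sigma^2$. To guarantee a risk below
$\sigma^2/16$ one needs $n>\Lambda$, and then the Gram tensor has
$n^m>s^{m-2}d^2$ entries. For $m=4$, the cost comparison in \cite{SSR17} favors
the tensor-kernel algorithm over the primal one when $n\leq2d^{1/3}$. If
$d\geq64$, then throughout that range every estimator of order $4$ has
worst-case risk at least $\sigma^2/16$, already for $s=1$.
\item The lower bound concerns methods whose only access to the inputs is the
kernel. It does not apply to a method that also evaluates the features, and
particular designs may be easier than the worst one.
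\end{enumerate}
\end{remark}

\section{Dictionaries that kernels cannot distinguish}
\label{sec:lower}

Two matrices of the same size are \emph{$l$-equivalent} if, for every set $I$ of
at most $l$ row indices, their submatrices with rows in $I$ agree up to a
permutation of the columns. The permutation may depend on $I$. Such matrices
have the same array \eqref{eq:array} for every kernel of order $l$. We set
\begin{equation*}
p=\lfloor\log_2(d/s)\rfloor\quad\text{and}\quad\nu=\nu(m,p).
\end{equation*}
Since $2^p>d/(2s)$, Fact~\ref{f:codes} gives
\begin{equation}
\label{eq:snu}
s\nu\geq\Lambda/4 .
\end{equation}

\begin{proposition}
\label{p:family}
Let $M=\min\{n,s\nu\}$. There are normalized designs
$\XX_\theta\in\R^{n\times d}$ and $s$-sparse vectors $w_\theta$, indexed by
$\theta\in\{-1,1\}^M$, such that the designs are pairwise $(m+1)$-equivalent and
\begin{equation*}
(\forall\,\theta\in\{-1,1\}^M)\qquad
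\XX_\theta w_\theta=(\theta,0,\dots,0)\quad\text{and}\quad
\norm{w_\theta}^2=M/n .
\end{equation*}
\end{proposition}
\begin{proof}
Let $1\leq N\leq\nu$. We first construct pairwise $(m+1)$-equivalent matrices
$\BB_\eta\in\{-1,1\}^{N\times2^p}$, $\eta\in\{-1,1\}^N$, and $1$-sparse unit
vectors $c_\eta$ with $\BB_\eta c_\eta=\eta$. If $p=0$, then $N=1$ and we take
$\BB_\eta=1$ and $c_\eta=\eta$. If $p\geq1$, choose $g_1,\dots,g_N\in\FF_2^p$,
any $m+1$ or fewer of which are linearly independent, and define
\begin{equation*}
(\BB_\eta)_{i,a}=\eta_i(-1)^{a\cdot g_i}\qquad(1\leq i\leq N,\ a\in\FF_2^p).
\end{equation*}
The column $a=0$ equals $\eta$, and we let $c_\eta$ select it. If
$\abs{I}\leq m+1$, linear independence provides $a_0\in\FF_2^p$ such that
$(-1)^{a_0\cdot g_i}=\eta_i$ for all $i\in I$. Hence, on the rows in $I$, the
permutation $a\mapsto a+a_0$ of the columns turns $\BB_\eta$ into
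$\BB_{(1,\dots,1)}$. This proves the equivalence.

Now write $M=N_1+\dots+N_{s'}$ with $s'\leq s$ and $1\leq N_j\leq\nu$, and split
$\theta=(\theta^1,\dots,\theta^{s'})$ accordingly. Let $\XX_\theta$ be the block
diagonal matrix with blocks $\sqrt{n/N_j}\,\BB_{\theta^j}$, completed with zero
rows and columns. This is possible because $M\leq n$ and $s2^p\leq d$. Let
$w_\theta$ have the blocks $\sqrt{N_j/n}\,c_{\theta^j}$, completed with zeros.
Equivalence follows by permuting the columns within each block, and the other
assertions are immediate.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\rho>0$ and let $\hat f$ be an estimator of order $m+1$. There are a
normalized design $\XX$ and an $s$-sparse $w$ with $\norm{w}\leq\rho$ such that
\begin{equation*}
R(\hat f;\XX,w)\geq\frac14\min\Big\{\rho^2,\sigma^2,\frac{\sigma^2s\nu}{n}\Big\}
\geq\frac14\min\Big\{\rho^2,\sigma^2,\frac{\sigma^2\Lambda}{4n}\Big\}.
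\end{equation*}
\end{theorem}
\begin{proof}
We apply Assouad's argument \cite[Chapter~2]{Tsy09} to the pairs
$(\XX_\theta,aw_\theta)$ of Proposition~\ref{p:family}, with
$a=\min\{\sigma,\rho\sqrt{n/M}\}$. Note that $\norm{aw_\theta}\leq\rho$. By
equivalence, the function $g=\hat f(\XX_\theta,\cdot)$ does not depend on
$\theta$. Let $\pi_\theta$ be the density of $y$. If $\theta$ and $\theta'$
differ only in the coordinate $i$, the inequality $(t-a)^2+(t+a)^2\geq2a^2$
yields
\begin{equation*}
\int(g_i-a\theta_i)^2\pi_\theta+\int(g_i-a\theta'_i)^2\pi_{\theta'}
\geq2a^2\int\min\{\pi_\theta,\pi_{\theta'}\}
=4a^2\,\PP(\xi_1>a/\sigma)\geq\frac{a^2}{2},
\end{equation*}
because $\PP(\xi_1>1)>1/8$. Thus each of the first $M$ coordinates contributes
at least $a^2/4$ to the average over $\theta$ of the expected squared error. For
some $\theta$ the risk is therefore at least $a^2M/(4n)$. This is the first
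bound, and the second follows from \eqref{eq:snu}.
\end{proof}

\begin{remark}
The choice $\rho=\sigma$ gives Theorem~\ref{thm:main}\ref{main:i}. Since the
proof bounds an average over a fixed family, it also covers randomized
estimators. Multiplying the designs by a small constant and dividing $w$ by it,
we see that the same risk bound holds for the power series kernels of
Example~\ref{ex:kernels} whose domain of convergence is bounded.
\end{remark}

\section{A rate-optimal tensor-kernel estimator}
\label{sec:upper}

We first extract from $\KK$ a cone that contains the features. We then bound the
Hilbert function of the sums of $s$ elements of such a cone, and finally convert
that bound into a risk bound.

\subsection{The estimator}
\label{sub:est}

Reshape the Gram tensor \eqref{eq:K} into the $n^q\times n^q$ matrix
$[\KK]=\sum_k\bphi_k^{\otimes q}(\bphi_k^{\otimes q})^\top$, whose range is the
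span of the vectors $\bphi_k^{\otimes q}$, and define
\begin{equation}
\label{eq:V}
V=V(\KK)=\big\{v\in\R^n\mid v^{\otimes q}\in\ran[\KK]\big\}.
\end{equation}
This is a cone that contains every column of $\XX$. Using also \eqref{eq:hspan},
we get
\begin{equation}
\label{eq:Vprop}
h_V(q)\leq d\qquad\text{and}\qquad\XX w\in V_s\ \text{for every $s$-sparse $w$}.
\end{equation}
We define $\hat f_s(\XX,y)$ as the point of the closed set $V_s$ nearest to $y$,
taking the lexicographically smallest one in case of ties. This map depends only
on $(\KK,y)$. It is semialgebraic by the Tarski--Seidenberg theorem, hence
Borel.

\subsection{The Hilbert function of sums of a cone}

The next proposition says that, modulo a subspace of $S_q$ of small codimension,
multiplication by most linear forms can be expressed through multiplication by a
few fixed ones.

\begin{proposition}
\label{p:cover}
Let $q\geq1$ and $t\in\N$, and let $I$ be a linear subspace of $S_q$. There
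exist $u_1,\dots,u_t\in S_1$ such that the subspace
\begin{equation*}
E=\big\{a\in S_1\mid aS_{q-1}\subset I+u_1S_{q-1}+\dots+u_tS_{q-1}\big\}
\end{equation*}
satisfies $\binom{t}{q-1}\codim_{S_1}E\leq\codim_{S_q}I$.
\end{proposition}
\begin{proof}
For a subspace $J\subset S_q$ and $0\leq j\leq q$, set
\begin{equation*}
J_j=\{a\in S_j\mid aS_{q-j}\subset J\}\quad\text{and}\quad
c_j(J)=\dim(S_j/J_j).
\end{equation*}
We claim that there is $u\in S_1$ such that $J'=J+uS_{q-1}$ satisfies
\begin{equation}
\label{eq:pascal}
(\forall\,j\in\{1,\dots,q\})\qquad c_j(J)\geq c_j(J')+c_{j-1}(J').
\end{equation}
For $z\in S_1$ we have $zJ_{j-1}\subset J_j$. So multiplication by $z$ induces a
linear map $A_{j,z}\colon S_{j-1}/J_{j-1}\to S_j/J_j$, which depends linearly on
$z$. For each $j$, the rank of $A_{j,z}$ is maximal for all $z$ outside the zero
set of a nonzero polynomial. We can therefore choose $u$ for which it is maximal
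for every $j$.

Fix $j$. By the definition of $J'$,
\begin{equation}
\label{eq:incl}
J_j+uS_{j-1}\subset J'_j,
\end{equation}
so the cokernel of $A_{j,u}$ has dimension at least $c_j(J')$. Next, let
$a\in S_{j-1}$ satisfy $ua\in J_j$. By Fact~\ref{f:flanders} and
\eqref{eq:incl}, $za\in J_j+uS_{j-1}\subset J'_j$ for every $z\in S_1$. The
products of elements of $S_1$ and $S_{q-j}$ span $S_{q-j+1}$, so this means that
$a\in J'_{j-1}$. Consequently
\begin{equation*}
\operatorname{rank}A_{j,u}
=\codim_{S_{j-1}}\{a\in S_{j-1}\mid ua\in J_j\}\geq c_{j-1}(J').
\end{equation*}
Adding the rank and the dimension of the cokernel gives \eqref{eq:pascal}.

Apply the claim $t$ times, starting from $I^{(0)}=I$, to obtain
$I^{(i)}=I^{(i-1)}+u_iS_{q-1}$. Then $c_1(I^{(t)})=\codim E$. We show by
induction on $i\in\{0,\dots,t\}$ that
\begin{equation*}
(\forall\,j\in\{1,\dots,q\})\qquad
c_j(I^{(t-i)})\geq\binom{i}{j-1}\codim E .
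\end{equation*}
For $i=0$ this is an equality if $j=1$, and the right hand side vanishes if
$j>1$. The inductive step follows from \eqref{eq:pascal}, by dropping the last
term if $j=1$ and by Pascal's rule if $j>1$. The case $i=t$, $j=q$ is the
statement.
\end{proof}

\begin{remark}
The Eakin--Sathaye theorem \cite{ES76} gives $E=S_1$ when
$\codim I<\binom{t+q}{q}$. Caviglia \cite{Cav05} derived it from Green's
hyperplane restriction theorem \cite{Gre89}, and the idea of cutting by
successive general linear forms comes from these works. When $\codim I=d$, that
theorem needs at least about $d^{1/q}$ forms. Spending this many on each of $s$
summands would lead to $sd^{1/q}$ in place of $s(d/s)^{1/q}$.
Proposition~\ref{p:cover} uses fewer forms and leaves some exceptional
directions. These are common to all the summands, so they are counted only once.
\end{remark}

We now set
\begin{equation}
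\label{eq:Delta}
\Delta=\Delta_q(d,s)=s\min_{1\leq j\leq q}j\,(d/s)^{1/j},
\qquad\text{so that}\qquad s\leq\Delta\leq\frac{m\Lambda}{2}.
\end{equation}

\begin{theorem}
\label{thm:hilbert}
Let $1\leq s\leq d$ and let $V\subset\R^n$ be a cone with $h_V(q)\leq d$. Then
\begin{equation*}
(\forall\,T\in\N)\qquad H_{V_s}(T)\leq(3/2)^T\,67^{\Delta}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $T$. We may suppose that $V\neq\{0\}$. Then the sums of $s$ nonzero elements
of $V$ are dense in $V_s$. Hence there is a nonempty finite set
$U\subset V\setminus\{0\}$ whose $s$-fold sum satisfies
$H_{U+\dots+U}(T)=H_{V_s}(T)$. Choose $\omega\in S_1$ with no zero on $U$.
Multiplication by $\omega$ is injective on functions on $U$, so
$h_U(0)\leq\dots\leq h_U(q)\leq d$. From now on we use only $U$ and these
inequalities. Replacing $q$ by a minimizer in \eqref{eq:Delta}, we may thus
assume that $\Delta=qsD$, where $D=(d/s)^{1/q}\geq1$.

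Apply Proposition~\ref{p:cover} to the space $I$ of forms of degree $q$ that
vanish on $U$, with $t=\lceil(q-1)D\rceil$. We have
$\binom{t}{q-1}\geq D^{q-1}$: this is trivial for $q=1$, and otherwise it
follows from $\binom{t}{q-1}\geq(t/(q-1))^{q-1}$. Therefore
\begin{equation*}
c:=\codim E\leq d/D^{q-1}=sD .
\end{equation*}
Let $z_1,\dots,z_c$ span a complement of $E$ in $S_1$. Let
$b_1,\dots,b_d\in S_{q-1}$ be such that their restrictions to $U$ span those of
$S_{q-1}$. By the definition of $E$, for $a\in E$ each product $ab_k$ agrees on
$U$ with a linear combination of the $u_ib_{k'}$. By induction on $j$, we obtain
the following property, in multi-index notation.
\begin{enumerate}
\item[$(*)$] If $Q$ is a product of $j\geq0$ elements of $E$, then
$Q\,\omega^{q-1}$ agrees on $U$ with a linear combination of the polynomials
$u^\alpha b_k$, where $\alpha\in\N^t$, $\abs{\alpha}=j$, and $1\leq k\leq d$.
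\end{enumerate}

Let $\mathcal P$ be the space of the functions on $U^s$ of the form
\begin{equation*}
(v_1,\dots,v_s)\mapsto P(v_1+\dots+v_s)\prod_{l=1}^s\omega(v_l)^{q-1},
\qquad\deg P\leq T .
\end{equation*}
Since $\omega$ has no zero on $U$, $\dim\mathcal P=H_{V_s}(T)$. Each $P$ is a
linear combination of polynomials $z^\beta Q$, where $\beta\in\N^c$ and $Q$ is a
product of at most $T-\abs{\beta}$ elements of $E$. We leave the factor
$z^\beta(v_1+\dots+v_s)$ as it is. We expand $Q(v_1+\dots+v_s)$ into a sum of
terms $\prod_lQ_l(v_l)$, where each $Q_l$ is a product of elements of $E$ and
$\sum_l\deg Q_l=\deg Q$. By $(*)$, $\mathcal P$ is contained in the span of the
functions
\begin{equation}
\label{eq:span}
z^\beta(v_1+\dots+v_s)\prod_{l=1}^su^{\alpha_l}(v_l)\,b_{k_l}(v_l),
\qquad\abs{\beta}+\sum_{l=1}^s\abs{\alpha_l}\leq T .
\end{equation}
The elements of $\mathcal P$ are symmetric in $v_1,\dots,v_s$, so $\mathcal P$
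is also contained in the span of the symmetrizations of the functions
\eqref{eq:span}. A symmetrization does not change when the pairs
$(\alpha_l,k_l)$ are permuted. It is thus enough to keep those with
$k_1\leq\dots\leq k_s$. With $\delta=c+st$, this gives
\begin{equation}
\label{eq:count}
H_{V_s}(T)\leq\binom{T+\delta}{T}\binom{d+s-1}{s}.
\end{equation}

It remains to estimate the two factors. We have
$\delta\leq sD+s((q-1)D+1)=\Delta+s\leq2\Delta$. Since
$\binom{T+\delta}{T}(2/3)^T(1/3)^\delta\leq1$, the first factor in
\eqref{eq:count} is at most $(3/2)^T9^\Delta$. The second is at most
$(2ed/s)^s\leq e^{2\Delta}$, because
\begin{equation*}
\log(2ed/s)=\log(2e)+q\log D\leq2+q(D-1)\leq2qD .
\end{equation*}
As $9e^2<67$, the statement follows.
\end{proof}

\subsection{The risk bound}

\begin{theorem}
\label{thm:upper}
For every $\XX\in\R^{n\times d}$, every $w\in\R^d$, and every $s$-sparse $w'$,
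the estimator of Section~\ref{sub:est} satisfies
\begin{equation*}
R(\hat f_s;\XX,w)^{1/2}\leq\frac{\norm{\XX(w-w')}}{\sqrt n}
+2\sigma\min\Big\{1,\frac{86\,\Delta}{n}\Big\}^{1/2}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $V$ be as in \eqref{eq:V}, and let $Z=Z_{V_{2s}}$ be as in
Fact~\ref{f:width}. Set $a=\norm{\hat f_s-\XX w}$ and $b=\norm{\XX(w-w')}$. By
\eqref{eq:Vprop}, $\XX w'\in V_s$. Hence $\norm{y-\hat f_s}\leq\norm{y-\XX w'}$
and $\hat f_s-\XX w'\in V_{2s}$. Expanding the squares, we get
\begin{equation*}
a^2-b^2\leq2\sigma\pair{\hat f_s-\XX w'}{\xi}\leq2\sigma Z(a+b),
\end{equation*}
so that $a\leq b+2\sigma Z$.

Since $Z\leq\norm{\xi}$, we have $\EE Z^2\leq n$. Moreover, $h_V(q)\leq2d$ and
$\Delta_q(2d,2s)=2\Delta$, so Theorem~\ref{thm:hilbert} gives
$H_{V_{2s}}(T)\leq(3/2)^T67^{2\Delta}$. Fact~\ref{f:width}, with
$T=\lceil8\Delta\rceil\leq10\Delta$, then yields
\begin{equation*}
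\EE Z^2\leq3T\cdot67^{1/4}\leq86\,\Delta .
\end{equation*}
We conclude by Minkowski's inequality.
\end{proof}

Taking $w'=w$ and recalling \eqref{eq:Delta}, we obtain
Theorem~\ref{thm:main}\ref{main:ii}.

\section{Consequences}
\label{sec:cons}

\subsection{How close a kernel method can come to the lasso}

The two bounds in Theorem~\ref{thm:main} differ by a factor $O(m)$. We can
nevertheless determine, up to a constant, the order at which kernels reach the
rate available with explicit features.

\begin{corollary}
\label{cor:log}\
\begin{enumerate}[$(i)$]
\item If $m\geq\log(d/s)$, then
$R(\hat f_s;\XX,w)\leq344e^2\sigma^2s\log(ed/s)/n$ for every design $\XX$ and
every $s$-sparse $w$.
\item For every $C>0$ there is $c>0$, depending only on $C$, with the following
property. If $n>4Cs\log(ed/s)$ and some estimator of order $m+1$ has risk at
most $C\sigma^2s\log(ed/s)/n$ for all normalized designs and all $s$-sparse $w$,
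then $m\geq c\log(d/s)$.
\end{enumerate}
\end{corollary}
\begin{proof}
$(i)$: The integer $j=\max\{1,\lceil\frac12\log(d/s)\rceil\}$ is at most $q$.
Using it in \eqref{eq:Delta} gives $\Delta\leq e^2s\log(ed/s)$, and
Theorem~\ref{thm:upper} applies.

$(ii)$: Theorem~\ref{thm:lower}, with $\rho=\sigma$, gives
$\nu\leq4C\log(ed/s)$. If $m>p$, then $m\geq p+1>\log(d/s)$. If $m\leq p$, then
$p\geq2$ and $\log(ed/s)\leq1+(p+1)\log2\leq2p$. By Fact~\ref{f:codes}, the
number $u=p/m$ then satisfies $2^u\leq8eCu$. Hence $u$ is bounded in terms of
$C$, and $m=p/u\geq\log(d/s)/(2u)$.
\end{proof}

Next we consider $\ell^1$-balls, the natural classes for the lasso.

\begin{corollary}
\label{cor:l1}
Set $\tau=\sigma/\sqrt n$, suppose that $\tau d^{1/m}\leq B\leq\tau d$, and let
\begin{equation*}
\Psi=B\tau\,(\tau d/B)^{1/(m-1)} .
\end{equation*}
Consider the supremum of the risk over all normalized designs and all $w$ with
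$\norm{w}_1\leq B$. It is at least $\frac1{16}\min\{\sigma^2,\Psi\}$ for every
estimator of order $m+1$, and at most $\min\{\sigma^2,700\,m\Psi\}$ for some
tensor-kernel estimator.
\end{corollary}
\begin{proof}
The number $s_0=(B/(\tau d^{1/m}))^{m/(m-1)}$ lies in $[1,d]$ and satisfies
$B^2/s_0=\tau^2s_0(d/s_0)^{2/m}=\Psi$. For $s=\lceil s_0\rceil$ we therefore
have $\Psi/2\leq B^2/s\leq\Psi$ and $\Psi\leq\tau^2\Lambda\leq2\Psi$. The lower
bound follows from Theorem~\ref{thm:lower} with $\rho=B/\sqrt s$, since an
$s$-sparse vector satisfies $\norm{w}_1\leq\sqrt s\norm{w}$. By
Fact~\ref{f:maurey} and Theorem~\ref{thm:upper}, the risk of $\hat f_s$ is at
most $2B^2/s+344\,m\tau^2\Lambda\leq700\,m\Psi$. If the last quantity exceeds
$\sigma^2$, use $\hat f=y$.
\end{proof}

\begin{remark}
With explicit features the corresponding rate is
$B\tau\sqrt{\log(1+e\tau d/B)}$ \cite{RT11}. Here too, a kernel of fixed order
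replaces a logarithm by a power.
\end{remark}

\subsection{Prediction at a new point}
\label{sub:new}

The kernel trick also serves to evaluate the regression function outside the
sample. We show that $\Lambda$ governs this problem as well, in the absence of
noise. Let the dictionary be measurable, let $x_1,\dots,x_{n+1}$ be independent
with a common law, and let $y_i=\pair{w}{\Phi(x_i)}$. A \emph{predictor} is a
possibly randomized Borel rule that computes a guess $\hat y$ of $y_{n+1}$ from
$y_1,\dots,y_n$ and the design of all $n+1$ points. Predictors of order $l$ and
tensor-kernel predictors are defined as for estimators.

\begin{theorem}
\label{thm:new}\
\begin{enumerate}[$(i)$]
\item For every predictor of order $m+1$ there are a dictionary of $d$ functions
on a finite set, endowed with the uniform law, and an $s$-sparse $w$ such that
the labels belong to $\{-1,0,1\}$ and
\begin{equation*}
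\PP\big(\abs{\hat y-y_{n+1}}\geq1\big)\geq
\frac1{22}\min\Big\{1,\frac{\Lambda}{n+1}\Big\}.
\end{equation*}
\item There is a randomized tensor-kernel predictor such that, for every
measurable dictionary of $d$ functions, every law of the inputs, and every
$s$-sparse $w$,
\begin{equation*}
\PP(\hat y\neq y_{n+1})\leq\frac{15\,\Delta}{n+1}\leq\frac{8\,m\Lambda}{n+1}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$: Apply Proposition~\ref{p:family} with $n+1$ rows. Let
$\XC=\{1,\dots,n+1\}$, take the columns of $\XX_\theta$ as the dictionary and
$w=w_\theta$, and draw $\theta$ uniformly. Selecting and repeating rows
preserves equivalence. So, given the inputs, the prediction depends on $\theta$
only through $y_1,\dots,y_n$. The event that $x_{n+1}\leq M$ and
$x_{n+1}\notin\{x_1,\dots,x_n\}$ has probability
\begin{equation*}
\frac{M}{n+1}\Big(1-\frac1{n+1}\Big)^n\geq\frac{M}{e(n+1)} .
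\end{equation*}
Given inputs in this event, $y_{n+1}$ is a uniform sign independent of $\hat y$,
so $\abs{\hat y-y_{n+1}}\geq1$ with probability at least $1/2$. By
\eqref{eq:snu} and $8e<22$, the bound holds on average over $\theta$, and hence
for some $\theta$.

$(ii)$: We use the multiclass form \cite{DSBS15} of Littlestone's algorithm
\cite{Lit88}, with a potential defined by Hilbert functions; see \cite{MR15} for
related links between Hilbert functions and shattering. Let $\KK$ be the Gram
tensor of the $n+1$ points and let $F=V(\KK)_s\subset\R^{n+1}$. By
\eqref{eq:Vprop}, $F$ contains $(y_1,\dots,y_{n+1})$. For nonempty $G\subset F$
set
\begin{equation*}
\lambda(G)=\max\{T\in\N\mid H_G(T)\geq2^T\}.
\end{equation*}
This quantity is monotone in $G$. By Theorem~\ref{thm:hilbert},
$0\leq\lambda(G)\leq\Delta\log67/\log(4/3)\leq15\Delta$.

Write $G^{j,a}=\{g\in G\mid g_j=a\}$, and suppose that $a\neq b$ and that
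$G^{j,a}$ and $G^{j,b}$ are nonempty. A polynomial $(g_j-b)P(g)$ vanishes on
$G^{j,b}$ and equals $(a-b)P$ on $G^{j,a}$, and the same holds with $a$ and $b$
exchanged. Therefore
\begin{equation*}
H_G(T+1)\geq H_{G^{j,a}}(T)+H_{G^{j,b}}(T).
\end{equation*}
Taking $T=\lambda(G)$, we see that at most one value $a$ satisfies
$G^{j,a}\neq\varnothing$ and $\lambda(G^{j,a})=\lambda(G)$. Let $a(G,j)$ be this
value, or $0$ if there is none.

Set $F_k=\{g\in F\mid g_i=y_i\text{ for all }i\leq k\}$. If
$a(F_k,k+1)\neq y_{k+1}$, then $\lambda(F_{k+1})<\lambda(F_k)$. Hence this
happens for at most $15\Delta$ values of $k\in\{0,\dots,n\}$. The predictor
draws $k$ uniformly from $\{0,\dots,n\}$ and returns $\hat y=a(F_k,n+1)$. For
each $k$ this rule is semialgebraic, because $\lambda$ is bounded, and hence
Borel. Exchanging $x_{k+1}$ and $x_{n+1}$ preserves the law of the sample and
exchanges the corresponding coordinates in $F_k$. Thus
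\begin{equation*}
\PP(\hat y\neq y_{n+1})
=\frac1{n+1}\sum_{k=0}^n\PP\big(a(F_k,k+1)\neq y_{k+1}\big)
\leq\frac{15\,\Delta}{n+1}.\qedhere
\end{equation*}
\end{proof}

\subsection{The $\ell^r$-regularized estimator}

We finally compare the estimator \eqref{eq:svr} with the best possible use of
its kernel.

\begin{proposition}
\label{p:svr}
Let $\hat f=\XX\hat w$, where $\hat w$ solves \eqref{eq:svr}.
\begin{enumerate}[$(i)$]
\item\label{svr:i} Let $\rho>0$ and $\varphi=\abs{\cdot}^2$. There is $\gamma$
such that $R(\hat f;\XX,w)\leq4\rho\sigma\sqrt{m\Lambda/n}$ for every normalized
$\XX$ and every $s$-sparse $w$ with $\norm{w}\leq\rho$.
\item\label{svr:ii} Let $n=d$, $\XX=\sqrt n\,\mathrm{Id}$, and
$w=(a,0,\dots,0)$. However $\gamma$ and $\varphi$ are chosen, even as functions
of $y$ and $a$ (with $\hat f$ measurable),
\begin{equation*}
\liminf_{a\to+\infty}R(\hat f;\XX,w)\geq\sigma^2(1-1/d).
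\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{svr:i}: This is the usual argument for penalized least squares. Set
$\mu=n/\gamma$, $Z=\sigma\norm{\XX^\top\xi}_m$, and $A=\rho s^{1/2-1/m}$, so
that $\norm{w}_r\leq A$. Comparing the objective at $\hat w$ and at $w$, and
using H\"older's inequality, we get
\begin{equation*}
\norm{\XX(\hat w-w)}^2\leq\mu A^2-\mu\norm{\hat w}_r^2+2Z(\norm{\hat w}_r+A)
\leq2\mu A^2+2Z^2/\mu .
\end{equation*}
The coordinates of $\XX^\top\xi$ are centered Gaussian with variance at most
$n$, so $\EE Z^2\leq(\EE Z^m)^{2/m}\leq\sigma^2mn\,d^{2/m}$. The choice
$\mu=\sigma\sqrt{mn}\,d^{1/m}/A$ gives the bound.

\ref{svr:ii}: If $\hat f\neq0$, the optimality condition for \eqref{eq:svr}
provides $\mu\geq0$ such that
\begin{equation}
\label{eq:kkt}
(\forall\,j\in\{1,\dots,d\})\qquad
y_j-\hat f_j=\mu\sign(\hat f_j)\abs{\hat f_j}^{r-1}.
\end{equation}
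Fix $\xi$, and let $a\to+\infty$ along a sequence on which
$\norm{\hat f-\XX w}$ is bounded. Then $\hat f_1\to+\infty$ while
$y_1-\hat f_1$ is bounded, so \eqref{eq:kkt} forces $\mu\to0$. For $j\geq2$,
$\hat f_j$ is bounded, and \eqref{eq:kkt} gives $\hat f_j\to\sigma\xi_j$. Hence,
for every $\xi$,
$\liminf_{a\to+\infty}\norm{\hat f-\XX w}^2\geq\sigma^2\sum_{j\geq2}\xi_j^2$.
The statement follows from Fatou's lemma.
\end{proof}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item Let $\rho\leq\sigma$, and suppose that we ask for risk at most $\rho^2/8$
on the class in Proposition~\ref{p:svr}\ref{svr:i}. The estimator \eqref{eq:svr}
achieves this when $n\geq1024\,m\Lambda\sigma^2/\rho^2$. By
Theorem~\ref{thm:lower}, every estimator of order $m+1$ needs
$n\geq\Lambda\sigma^2/(2\rho^2)$. For this task the method of \cite{SS16} is
therefore optimal up to a factor $O(m)$.
\item In the setting of Proposition~\ref{p:svr}\ref{svr:ii}, the estimator
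$\hat f_s$ with $s=1$ has risk at most $172\,m\sigma^2d^{2/m-1}$ for every $a$.
So, for fixed $m\geq4$, the same Gram tensor allows a gain of order $d^{1-2/m}$
on strong signals.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{sec:con}

We determined, for each fixed even $m$, the minimax rate of sparse regression
when a finite dictionary is accessed only through permutation invariant kernels
of $m$ or $m+1$ points. The quantity $s\log(ed/s)$ is replaced by
$s(d/s)^{2/m}$, both for fixed designs with Gaussian noise and for noiseless
prediction at a random point. The tensor kernel of Salzo and Suykens attains
this rate, so a better worst-case rate requires a kernel of order at least
$m+2$. Two questions remain open. Our bounds differ by a factor $O(m)$, which
matters when $m$ grows more slowly than $\log(d/s)$. Moreover, our estimator
uses the exact range of $[\KK]$ and solves a nonconvex problem, and we do not
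know whether an efficient algorithm attains the same rate on all designs.

\appendix
\section{Proofs of the facts in Section~\ref{sec:basic}}

\begin{proof}[Proof of Fact~\ref{f:codes}]
Let $m=2q$. The case $p=0$ is trivial. For $p\geq1$ set
$b=\lfloor(p-1)/q\rfloor\geq p/q-1$. It suffices to show that
$\nu(m,p)\geq2^b$, which is clear if $b=0$. Otherwise consider the $2^b$ vectors
\begin{equation*}
g_z=(1,z,z^3,\dots,z^{2q-1})\in\FF_2\times\FF_{2^b}^{\,q},\qquad z\in\FF_{2^b},
\end{equation*}
which lie in a space of dimension $1+qb\leq p$ over $\FF_2$. Suppose that
$\sum_{z\in Z}g_z=0$ with $1\leq\abs{Z}\leq2q+1$. The first coordinate shows
that $\abs{Z}$ is even, so $1\leq\abs{Z\setminus\{0\}}\leq2q$. The other
coordinates, together with squaring, give $\sum_{z\in Z}z^j=0$ for
$1\leq j\leq2q$. This contradicts the invertibility of the Vandermonde matrix of
$Z\setminus\{0\}$.

For the second bound, take an admissible set of size $\nu=\nu(m,p)$. A basis is
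admissible, so $\nu\geq p\geq m$. By maximality, every vector of $\FF_2^p$ is a
sum of at most $m$ elements of the set. Thus
$2^p\leq\sum_{j\leq m}\binom{\nu}{j}\leq(e\nu/m)^m$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:flanders}]
Let $A_0v_1,\dots,A_0v_k$ be a basis of $\ran A_0$, and suppose that $A_0v=0$
and $Av\notin\ran A_0$. For small $\varepsilon\neq0$, the $k+1$ vectors
$(A_0+\varepsilon A)v_i$ and $Av=\varepsilon^{-1}(A_0+\varepsilon A)v$ are
linearly independent. This contradicts the maximality of the rank.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:width}]
Let $\zeta=\xi+\mathrm{i}\xi'$, where $\xi'$ is an independent copy of $\xi$,
and extend the scalar products bilinearly. For multi-indices $\alpha,\beta$, the
expectation $\EE\,\zeta^\alpha\overline{\zeta}{}^\beta$ equals
$2^{\abs{\alpha}}\alpha!$ if $\alpha=\beta$ and $0$ otherwise. By the
multinomial theorem,
\begin{equation*}
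(\forall\,f,g\in\R^n)\qquad
\EE\,\pair{f^{\otimes T}}{\zeta^{\otimes T}}
\overline{\pair{g^{\otimes T}}{\zeta^{\otimes T}}}
=2^TT!\,\pair{f^{\otimes T}}{g^{\otimes T}}.
\end{equation*}
Let $(e_j)$ be an orthonormal basis of $\spn\{f^{\otimes T}\mid f\in F\}$. By
\eqref{eq:hspan} it has at most $H_F(T)$ elements, and by bilinearity
$\EE\abs{\pair{e_j}{\zeta^{\otimes T}}}^2=2^TT!$. For $f\in F$ with
$\norm{f}\leq1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\pair{f}{\xi}^{2T}\leq\abs{\pair{f^{\otimes T}}{\zeta^{\otimes T}}}^2
\leq\sum_j\abs{\pair{e_j}{\zeta^{\otimes T}}}^2 .
\end{equation*}
Hence $\EE Z_F^{2T}\leq2^TT!\,H_F(T)$. We conclude by Jensen's inequality and
$T!\leq T^T$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:maurey}]
Suppose that $w\neq0$, and let $e_1,\dots,e_d$ be the canonical basis of $\R^d$.
Let $w'$ be the average of $s$ independent random vectors, each equal to
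$\norm{w}_1\sign(w_k)e_k$ with probability $\abs{w_k}/\norm{w}_1$. Then $w'$ is
$s$-sparse, $\EE w'=w$, and $\EE\norm{\XX(w'-w)}^2\leq n\norm{w}_1^2/s$.
\end{proof}

\end{document}
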